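# Single-Frequency Reconstruction of Directed Networks: The Price of Not Grounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahrampour and Preciado reconstruct a noise-driven directed consensus network from its cross-power spectra at one frequency, measured with and without grounded nodes. With exact data, the grounded experiments are redundant. We ask whether they remain so with inexact data. We consider networks of any size, with nonnegative weights and weighted in- and out-degrees at most one, driven by uncorrelated noises with a common spectrum. If the normalized ungrounded spectrum is known to accuracy $\varepsilon$ at a fixed nonzero frequency, we prove that the worst-case error in an edge weight is exactly of order $1/\log\log(1/\varepsilon)$. With grounding it is $O(\sqrt\varepsilon)$. In a Gaussian sampling model with known noise level, this gives an exponential separation. Estimating the weights of an $n$-node network to accuracy $c/\log\log n$, for a small constant $c$, takes $\Omega(n)$ ungrounded samples in the worst case, even at adaptively chosen frequencies bounded away from zero. If random sets of nodes are grounded, $O(\log n\,(\log\log n)^8)$ samples suffice. Finally, we show that ungrounded reconstruction is polynomially stable for balanced networks, for networks of bounded size, and when the measured band extends close enough to zero.

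## I. Introduction

Many networked systems can be observed while they fluctuate under ambient noise, and the fluctuations carry information about who influences whom. Intervening in such a system is usually far more expensive than watching it. It is therefore important to know what an intervention adds. In this paper we study this question for *grounding*, the intervention that holds the state of a node at zero.

Grounding was used by Nabi-Abdolyousefi and Mesbahi [1] to identify undirected networks. Shahrampour and Preciado [2], [3] applied it to directed networks driven by noise. They showed that the ungrounded output spectrum at one frequency reveals $L^TL$ and $L-L^T$, where $L$ is the Laplacian. They recovered undirected and nonreciprocal networks from these two matrices, and grounded every node in turn for the general case. Purely passive methods include the Wiener filtering approach of [4]. Hayden, Yuan and Gonçalves [5] proved, by spectral factorization, that stable minimum-phase networks driven by independent white noises are determined by their output spectrum, whatever the topology. Passive finite-sample guarantees are known for sparse networks with two-way couplings [6], [7]. The result closest to ours is that of Veedu, Deka and Salapaka [8]. They learn acyclic networks with at most $k$ parents per node from one frequency, with an optimal $\Theta(k\log(n/k))$ samples. Quantitative continuity of matrix spectral factorization is studied in [9], for errors measured over all frequencies.

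These works suggest that grounding can be dispensed with. Indeed, $L^TL$ and $L-L^T$ do determine $L$, as spectral factorization leads one to expect. We ask how *stably* they determine it, uniformly over all network sizes and topologies. To our knowledge this question has not been considered. For nonnegative weights and bounded weighted degrees, we obtain matching upper and lower bounds of order $1/\log\log(1/\varepsilon)$. Thus, without grounding, the number of correct digits needed at a single frequency grows exponentially in $1/\delta$ in the worst case, where $\delta$ is the desired accuracy of the weights. With grounding it grows like $\log(1/\delta)$. We convert this into a separation in sample complexity, for Gaussian spectral samples with known noise level at frequencies bounded away from zero. Our hard networks contain cycles and many weak edges, so they lie outside the classes treated in [6]–[8].

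Section II fixes the notation and the model. Section III.A proves the stability estimates, and Section III.B constructs networks showing that the main estimate is sharp. Section III.C treats finite samples, and Section IV concludes.

## II. Preliminaries & Problem Description

A network on the nodes $1,\dots,n$, with $n\ge2$, is given by a nonnegative matrix $A=[a_{ij}]$ with zero diagonal, where $a_{ij}$ is the weight of the edge from $j$ to $i$. The row sums of $A$ are the *in-degrees* and its column sums are the *out-degrees*. The network is *balanced* if the two agree at every node. Its Laplacian is $L=\mathrm{diag}(A\mathbf 1)-A$.

Let $\mathcal N_n$ be the compact convex set of Laplacians whose in- and out-degrees are all at most one. Primes refer to a second network on the same nodes, and
$$d(L,L')=\max_{i\ne j}|a_{ij}-a'_{ij}|.$$

We write $\|\cdot\|_{\max}$ for the largest modulus of an entry, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the largest absolute row and column sums, and $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. Recall that
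$$\|X_1X_2X_3\|_{\max}\le\|X_1\|_\infty\|X_2\|_{\max}\|X_3\|_1,\qquad \|X\|_2^2\le\|X\|_1\|X\|_\infty. \tag{1}$$
For $L\in\mathcal N_n$, the matrix $I-L$ is row-stochastic and $\|L\|_1,\|L\|_\infty\le2$.

The imaginary unit is $\mathbf j$. The letters $c,C$ denote positive absolute constants, and $c_\omega,C_\omega$ denote positive constants depending only on $\omega$. They may change from line to line.

The network runs the consensus dynamics $\dot x(t)=-Lx(t)+\mathbf w(t)$, and all states are observed.

**Definition 1 (Normalized Spectrum).** Let $U$ be a nonempty set of nodes. Grounding the nodes outside $U$ replaces $L$ by its principal submatrix $L_U$. For $\omega\neq0$, put $H_U=(\mathbf j\omega I+L_U)^{-1}$. The normalized spectrum is $S_U(\omega)=H_UH_U^*$, and its inverse is
$$Q_U(\omega)=\omega^2I-\mathbf j\omega(L_U-L_U^T)+L_U^TL_U. \tag{2}$$
We omit the subscript when no node is grounded.

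**Definition 2 (Ungrounded Modulus of Continuity).** For $\omega\ne0$ and $\varepsilon>0$,
$$\mu_\omega(\varepsilon)=\sup\big\{d(L,L'):\ n\ge2,\ L,L'\in\mathcal N_n,\ \|S(\omega)-S'(\omega)\|_{\max}\le\varepsilon\big\}.$$

Our aim is to determine $\mu_\omega$ and to compare it with what grounding achieves. We make the following assumptions.

**A1.** The Laplacian belongs to $\mathcal N_n$.

**A2.** The inputs $w_i$ are uncorrelated, zero-mean and wide-sense stationary. They have a common power spectral density $S_w(\omega)$, which is positive and known at the frequencies used.

Any single network satisfies A1 after a change of the time unit. Under A2, the matrix of output cross-power spectral densities at $\omega\ne0$ is $S_w(\omega)S_U(\omega)$, see [2]. Knowing $S_w$ only strengthens our lower bounds. Remark 13 treats the case of unknown $S_w$.

## III. Main Results

We begin with elementary bounds and with the reconstruction formula of [2], which is (5) below. For $\omega\ne0$, let $h=(\sqrt{1+\omega^2}-1)^{-1}$ and $q=(|\omega|+2)^2$.

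**Lemma 3.** *For $L,L'\in\mathcal N_n$ and every nonempty $U$,*
$$\|H_U\|_\infty\le h,\qquad \|Q_U\|_\infty=\|Q_U\|_1\le q, \tag{3}$$
$$\|Q_U-Q'_U\|_{\max}\le q^2\|S_U-S'_U\|_{\max}. \tag{4}$$
*Moreover, for distinct $i,j\in U$,*
$$a_{ji}^2=[Q_U]_{ii}-[Q_{U\setminus\{j\}}]_{ii}. \tag{5}$$

*Proof.* We have $\mathbf j\omega I+L_U=(1+\mathbf j\omega)I-(I-L_U)$ and $\|I-L_U\|_\infty\le1$, so the Neumann series gives the bound on $H_U$. The bound on $Q_U$ follows from $Q_U=(\mathbf j\omega I+L_U)^*(\mathbf j\omega I+L_U)$. Inequality (4) follows from (1) and $Q'_U-Q_U=Q_U(S_U-S'_U)Q'_U$. Finally, $[Q_U]_{ii}=\omega^2+\sum_{k\in U}L_{ki}^2$, which gives (5). ∎

**Corollary 4.** *Suppose that the spectra of $L,L'\in\mathcal N_n$ at $\omega$ agree entrywise to within $\varepsilon$, both without grounding and with the single node $j$ grounded. Then $|a_{ji}-a'_{ji}|\le q\sqrt{2\varepsilon}$ for all $i\neq j$.*

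*Proof.* Use (4), (5) and the inequality $|a-a'|^2\le|a^2-a'^2|$ for $a,a'\ge0$. ∎

### A. Stability of Ungrounded Reconstruction

For $L,L'\in\mathcal N_n$, define
$$\Delta=L'-L,\qquad K=\Delta-\Delta^T,\qquad M=L'^TL'-L^TL.$$

**Problem 5.** Bound $d(L,L')$, given a number $\eta$ with $\|K\|_{\max}\le\eta$ and $\|M\|_{\max}\le\eta$.

By (2), $Q'-Q=M-\mathbf j\omega K$. Hence, by (4),
$$\|S(\omega)-S'(\omega)\|_{\max}\le\varepsilon\quad\text{allows}\quad\eta=C_\omega\varepsilon. \tag{6}$$

When $K=0$, the difference $\Delta$ solves the Sylvester equation $L'^T\Delta+\Delta L=M$. Such equations are classically solved by integrating along a contour that separates two spectra [10]. Here the spectra of $L'^T$ and $-L$ lie in two discs that touch at the origin, and both contain the origin, so no such contour exists. We instead invert the plane, which turns the region outside the discs into a strip.

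For $t\in[0,1]$, the matrices $X=L+t\Delta$ and $Z=L'-t\Delta$ belong to $\mathcal N_n$. Put
$$F(u)=\Delta(I+uX)^{-1},\qquad G(u)=(I-uZ^T)^{-1}\Delta^T.$$
Writing $I+uX=(1+u)I-u(I-X)$, we obtain, for $\operatorname{Re}u>-\frac12$,
$$\|(I+uX)^{-1}\|_\infty\le\frac1{|1+u|-|u|}\le\frac{1+2|u|}{1+2\operatorname{Re}u}. \tag{7}$$
Also $\|\Delta\|_1,\|\Delta\|_\infty\le4$ and $G(u)^T=\Delta(I-uZ)^{-1}$. Thus $F$ is analytic for $\operatorname{Re}u>-\frac12$, $G$ is analytic for $\operatorname{Re}u<\frac12$, and in these half-planes
$$\|F(u)\|_{\max}\le\frac{4(1+2|u|)}{1+2\operatorname{Re}u},\qquad\|G(u)\|_{\max}\le\frac{4(1+2|u|)}{1-2\operatorname{Re}u}. \tag{8}$$
For every $t$ we have $Z^T\Delta+\Delta^TX=M$, and therefore
$$F(u)-G(u)=(I-uZ^T)^{-1}(K-uM)(I+uX)^{-1}. \tag{9}$$
Since $\|X\|_1,\|Z^T\|_\infty\le2$, the Neumann series and (1) give
$$\|F(u)-G(u)\|_{\max}\le5\eta\qquad\text{for }|u|\le\tfrac14. \tag{10}$$

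**Lemma 6.** *Let $\psi(y)=\max_{t\in[0,1]}\|F(\mathbf jy)-G(\mathbf jy)\|_{\max}$. For every odd integer $p\ge1$ and every $Y\ge1$,*
$$d(L,L')^{p+1}\le4^p\left(\frac{6\log(1+2Y)}{Y^p}+4^{p+1}\eta+\int_{1/4}^Y\frac{\psi(y)}{y^{p+1}}\,dy\right). \tag{11}$$
*For $p=1$, the maximum defining $\psi$ may be restricted to $t\in\{0,1\}$.*

*Proof.* By Cauchy's formula,
$$(-1)^p\Delta X^p=\frac1{2\pi\mathbf j}\oint_{|u|=1/4}\frac{F(u)}{u^{p+1}}\,du.$$
On the left half of the circle, replace $F$ by $G$. By (10), this changes each entry by at most $3\cdot4^p\eta$.

Next, keeping the endpoints $\pm\mathbf j/4$ fixed, deform each half-circle into the half-circle of radius $Y$ on the same side, joined to the endpoints along the imaginary axis. The two paths traverse the axis segments in opposite directions, so the integrand there is $(F-G)u^{-p-1}$. The values of $F-G$ at $\pm\mathbf jy$ are complex conjugates. Hence the segments contribute at most the integral in (11). By (8) and $\cos\theta\ge1-2|\theta|/\pi$, the two large arcs contribute at most
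$$\frac{1}{\pi Y^p}\int_{-\pi/2}^{\pi/2}\frac{4(1+2Y)}{1+2Y\cos\theta}\,d\theta\le\frac{6\log(1+2Y)}{Y^p}.$$

Let $b$ be the sum of these three bounds. Each entry of $\Delta(L+t\Delta)^p$ is a real polynomial in $t$ of degree at most $p$, bounded by $b$ on $[0,1]$. For $p=1$ it is affine, so it suffices to check this at the endpoints. By Chebyshev's extremal theorem, the coefficient of $t^p$ in such a polynomial has modulus at most $2^{2p-1}b$. Thus $\|\Delta^{p+1}\|_{\max}\le4^pb$.

In the product $\Delta^{p+1}$, replace every second factor by $\Delta^T=\Delta-K$, one at a time. By (1), each replacement changes the entries by at most $4^p\eta$. Jensen's inequality for the positive semidefinite matrix $\Delta\Delta^T$ now gives
$$|\Delta_{ij}|^{p+1}\le\big([\Delta\Delta^T]_{ii}\big)^{(p+1)/2}\le\big[(\Delta\Delta^T)^{(p+1)/2}\big]_{ii}\le4^p(b+p\eta).$$
Since $p\le4^p$, (11) follows. ∎

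It remains to carry the estimate (10) along the imaginary axis. Analytic continuation along a strip loses digits at an exponential rate, as quantified by Trefethen [11]. This is the source of the double logarithm.

**Theorem 7.** *There are absolute constants $C,\eta_0>0$ such that, for every $n$ and all $L,L'\in\mathcal N_n$, if $\|K\|_{\max},\|M\|_{\max}\le\eta$ with $0<\eta\le\eta_0$, then*
$$d(L,L')\le\frac{C}{\log\log(1/\eta)}.$$

*Proof.* Fix $t$, and let $f(u)$ be an entry of $(F(u)-G(u))/(64(1+u))$. On the strip $|\operatorname{Re}u|\le\frac14$ we have $|1+u|\ge\max\{\frac34,|u|\}$, so (8) gives $|f|\le1$ there. By (10), $|f|\le\eta$ on $[-\frac14,\frac14]$.

Put $\lambda=\log(1/\eta)$. The function $f(u)\exp(\lambda e^{2\pi\mathbf ju})$ is analytic and bounded on the upper half of the strip. Its modulus is at most one on the three sides of this half-strip. By the Phragmén–Lindelöf principle the same bound holds inside, so
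$$|f(\mathbf jy)|\le\exp(-\lambda e^{-2\pi y}),\qquad y\ge0.$$

Choose $Y=(\log\lambda)/(4\pi)$, which is large when $\eta_0$ is small. Then
$$\eta=\exp(-e^{4\pi Y}),\qquad\psi(y)\le64(1+Y)\exp(-e^{2\pi Y})\quad\text{for }0\le y\le Y.$$
Let $p$ be the least odd integer with $p\ge\log Y$. Since $(4Y)^p=\exp(O(\log^2Y))$, the last two terms in the parentheses of (11) sum to at most $Y^{-p}$ for large $Y$. Hence $d(L,L')^{p+1}\le13\cdot4^pY^{1-p}$, and
$$d(L,L')\le\frac{4\,(13Y^2)^{1/(p+1)}}{Y}\le\frac CY.\qquad∎$$

Lemma 6 also gives three situations in which ungrounded reconstruction is much more stable.

**Corollary 8.** *Let $L,L'\in\mathcal N_n$, and let $\eta\ge0$ be as in Problem 5.*

*(a) Always $d(L,L')\le C(n^2\eta)^{1/6}$.*

*(b) If both networks are balanced, then $d(L,L')\le C\eta^{1/6}$.*

*(c) If $0<\omega_0\le1$ and $\|S(\omega)-S'(\omega)\|_{\max}\le\varepsilon$ for all $\omega\in[\omega_0,4]$, then*
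$$d(L,L')^2\le C\big(\varepsilon+\omega_0\log(3/\omega_0)\big).$$

*Proof.* From (1), (7), (9) and $\|\cdot\|_1\le n\|\cdot\|_\infty$, we get $\psi(y)\le n^2(1+2y)^3\eta$. Taking $p=5$ and $Y\to\infty$ in (11) proves (a). In the balanced case $X^T,Z^T\in\mathcal N_n$, so (7) also bounds column sums and the factor $n^2$ disappears. This proves (b).

For (c), take $t=1$ and $u=1/(\mathbf j\omega)$. Since $K-uM=-uQ(S-S')Q'$, identity (9) becomes
$$F(u)-G(u)=\mathbf j\omega\,(\mathbf j\omega I+L)(S-S')(\mathbf j\omega I+L')^*.$$
For $t=0$ the same formula holds with $L$ and $L'$ exchanged in the outer factors. With $t$ restricted to $\{0,1\}$, we therefore have $\psi(y)\le36\varepsilon/y$ for $\frac14\le y\le1/\omega_0$. By (6) at $\omega=1$, we may take $\eta=C\varepsilon$. Now apply (11) with $p=1$ and $Y=1/\omega_0$. ∎

### B. Nearly Indistinguishable Directed Networks

**Problem 9.** Construct networks whose ungrounded spectra agree to within $\varepsilon$, while an edge of weight comparable to $1/\log\log(1/\varepsilon)$ is present in one and absent from the other.

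The construction rests on the fact that polynomials separate two tangent discs very slowly. We state it in dual form.

**Lemma 10.** *For every integer $N\ge2$ there is a real linear functional $\varphi$ on the real polynomials of degree at most $N$ such that*
$$\sum_{l=0}^N\Big(\big|\varphi\big((1+z)^l\big)\big|+\big|\varphi\big((1-z)^l\big)\big|\Big)\le1,\qquad\varphi(1)\ge\frac c{\log N}.$$

*Proof.* Define the norm of a polynomial as the least value of $\max_l\max\{|\alpha_l|,|\beta_l|\}$ over its real representations $\sum_{l\le N}\alpha_l(1+z)^l+\sum_{l\le N}\beta_l(1-z)^l$. The sum in the statement is the dual norm of $\varphi$. By the Hahn–Banach theorem, it suffices to show that the norm $\delta>0$ of the constant $1$ is at least $c/Y$, where $Y=1+\log N$. We may assume $\delta\le1/(12Y)$.

Take an optimal representation of $1$ and let $P(z)=\sum_l\alpha_l(1+z)^l$. In the open discs $|1+z|<1$ and $|1-z|<1$, respectively,
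$$|P(z)|\le\frac\delta{1-|1+z|},\qquad|1-P(z)|\le\frac\delta{1-|1-z|}. \tag{12}$$
On both closed discs, $|P|\le N+2$.

We first bound $P$ on the circle $|z|=1/Y$ by the Bernstein–Walsh argument (see [12]). The map $u=1/z$ sends the exterior of the two discs into the strip $|\operatorname{Re}u|\le\frac12$. On this strip,
$$\tanh\big(\pi|\operatorname{Im}u|/2\big)\le|\tan(\pi u/2)|\le1,$$
with equality on the right along the boundary. The function $P(1/u)\tan^N(\pi u/2)$ has a removable singularity at $0$ and is bounded on the strip. Its modulus is therefore at most $N+2$.

A point of the strip with $|u|=Y$ has $|\operatorname{Im}u|\ge\log N$. At such a point,
$$|\tan(\pi u/2)|^{-1}\le1+\frac2{N^\pi-1}\le1+\frac1N.$$
Thus $|P|\le e(N+2)\le e^{2Y}$ on the whole circle $|z|=1/Y$.

A better bound holds on most of the circle. If $z=e^{\mathbf j\theta}/Y$ and $|\cos\theta|\ge1/Y$, then one of the denominators in (12) is at least $|\cos\theta|/(2Y)$. Hence $|P(z)|\le2/|\cos\theta|$. The remaining angles form a fraction at most $1/Y$ of the circle. The mean of $\max\{0,\log|P|\}$ over the circle is therefore at most $\log4+2<4$.

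The function $\log|P|$ is subharmonic, and the Poisson kernel is at most $3$ within half the radius. So $|P|\le e^{12}$ for $|z|\le1/(2Y)$, and Cauchy's estimate gives $|P'|\le4e^{12}Y$ for $|z|\le1/(4Y)$. The points $\pm3\delta$ lie in this last disc. By (12), $P(-3\delta)\le\frac13$ and $P(3\delta)\ge\frac23$. Hence $\frac13\le24e^{12}Y\delta$, as required. ∎

**Theorem 11.** *There are absolute constants $c_0,C>0$ with the following property. Let $0<\omega_0\le1$, let $m\ge1$ be an integer, and let $n=n_m=4(10^{m+1}-1)/9$. Then there are $L,L'\in\mathcal N_n$ such that:*

*(a) some edge is absent from $L$ and has weight at least $c_0\omega_0/\log\log n$ in $L'$;*

*(b) $K=0$ and $\|M\|_{\rm F}\le C\omega_0^2n^{-1/2}$;*

*(c) for all $|\omega|\ge\omega_0$, we have $\|S\|_2,\|S'\|_2\le4\omega_0^{-2}$ and $\|S-S'\|_{\rm F}\le C\omega_0^{-2}n^{-1/2}$.*

*Proof.* We couple two trees by signed weights, in such a way that reversing the sign of the coupling is visible only at the leaves. We then remove the signs.

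*Step 1: the tree.* Take the rooted tree of depth $m$ in which every node above the last level has ten children. It has $n/4$ nodes. Write $|x|$ for the depth of $x$ and $o$ for the root. Let $W_{xy}=1-2^{-|x|}$ if $y$ is the parent of $x$, and $W_{xy}=0$ otherwise. Row $x$ of $W$ sums to $1-2^{-|x|}$, also for $x=o$. Put $B=I-W$ and
$$s_k=\prod_{i=1}^k(1-2^{-i})\in[\tfrac14,1].$$

*Step 2: the coupling.* Apply Lemma 10 with $N=2m+1$, and set $g_{kl}=\varphi\big((1-z)^k(1+z)^l\big)$ for $k+l\le N$. Since $(1-z)+(1+z)=2$,
$$g_{k+1,l}+g_{k,l+1}=2g_{kl}\qquad(k+l<N). \tag{13}$$
In the expansion of $(1-z)^k=(2-(1+z))^k$ in powers of $1+z$, the coefficients have absolute sum $3^k$. This and the symmetric expansion give
$$\sum_{l\le N-k}|g_{kl}|\le3^k,\qquad\sum_{k\le N-l}|g_{kl}|\le3^l. \tag{14}$$
For $|x|=k$ and $|y|=l$, define
$$\Gamma_{xy}=\kappa_{kl}\,g_{kl},\qquad\kappa_{kl}=\frac1{16\,s_ks_l\,10^{k+l}}\le10^{-k-l}.$$
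There are $10^l$ nodes at depth $l$. By (14), row $x$ and column $x$ of $\Gamma$ each have absolute sum at most $(3/10)^{|x|}\le2^{-|x|}$. Moreover, $2m+1\le\log n$, so
$$\Gamma_{oo}=\varphi(1)/16\ge c/\log\log n. \tag{15}$$

*Step 3: cancellation.* Let $R=B^T\Gamma+\Gamma B=2\Gamma-W^T\Gamma-\Gamma W$. Summing over the ten children of $x$ gives $[W^T\Gamma]_{xy}=\kappa_{kl}g_{k+1,l}$ for $k<m$, and this entry is zero for $k=m$. Likewise, $[\Gamma W]_{xy}=\kappa_{kl}g_{k,l+1}$ for $l<m$, and it is zero for $l=m$. By (13),
$$R_{xy}=\kappa_{kl}\big(\mathbb 1_{\{k=m\}}\,g_{m+1,l}+\mathbb 1_{\{l=m\}}\,g_{k,m+1}\big).$$
By (14), $|g_{m+1,l}|\le3^l$ and $|g_{k,m+1}|\le3^k$. Each of the two summands therefore defines a matrix with squared Frobenius norm at most
$$\sum_{l\le m}10^{m+l}\,9^l\,10^{-2(m+l)}\le10^{1-m}.$$
Hence $\|R\|_{\rm F}\le Cn^{-1/2}$. Now put
$$V=\begin{bmatrix}B&\Gamma\\ \Gamma^T&B\end{bmatrix},\qquad V'=\begin{bmatrix}B&-\Gamma\\ -\Gamma^T&B\end{bmatrix}.$$
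The difference $V'-V$ is symmetric, and
$$V'^TV'-V^TV=-2\begin{bmatrix}0&R\\R^T&0\end{bmatrix}. \tag{16}$$

*Step 4: removing the signs.* We use Gremban's doubling construction [13]. The matrix $I-V$ has zero diagonal and, by Steps 1 and 2, absolute row sums at most one. Write $I-V=\Theta_1-\Theta_2$, where $\Theta_1$ and $\Theta_2$ are its entrywise positive and negative parts. Let
$$D=\tfrac12\mathrm{diag}\big(\mathbf 1-(\Theta_1+\Theta_2)\mathbf 1\big),\qquad A=\frac{\omega_0}{12}\begin{bmatrix}\Theta_1&\Theta_2+D\\ \Theta_2+D&\Theta_1\end{bmatrix}.$$
Then $A$ is a nonnegative $n\times n$ matrix with zero diagonal. Define $A'$ from $V'$ in the same way, and let $L,L'$ be the Laplacians.

The bracketed matrix has row sums at most $1$ and column sums at most $10+1+\frac12$. Thus $L,L'\in\mathcal N_n$, and (1) gives
$$\|L\|_2,\|L'\|_2\le\frac{\omega_0}{12}\sqrt{2\cdot13}\le\frac{\omega_0}2. \tag{17}$$
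The entry of $\Theta_1$ that joins the roots of the two trees is $0$ for $V$ and $\Gamma_{oo}$ for $V'$. With (15), this proves (a).

On vectors of the form $(v,v)$, the Laplacian $L$ acts as $\frac{\omega_0}{12}(I-2D-\Theta_1-\Theta_2)$. This matrix depends only on the moduli of the entries of $I-V$, so it is the same for $L'$. On vectors of the form $(v,-v)$, the Laplacians act as $\frac{\omega_0}{12}V$ and $\frac{\omega_0}{12}V'$. These two subspaces are orthogonal complements, so (b) follows from (16) and the symmetry of $V'-V$.

Finally, for $|\omega|\ge\omega_0$, (17) shows that the singular values of $\mathbf j\omega I+L$ and $\mathbf j\omega I+L'$ lie in $[|\omega|/2,3|\omega|/2]$. Together with $S-S'=SMS'$, this proves (c). ∎

The last step shows that both spectra have condition number at most $9$. The instability is therefore not caused by nearly collinear outputs. We can now determine the modulus of continuity.

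**Corollary 12.** *For every $\omega\ne0$ and all sufficiently small $\varepsilon>0$,*
$$\frac{c_\omega}{\log\log(1/\varepsilon)}\le\mu_\omega(\varepsilon)\le\frac{C_\omega}{\log\log(1/\varepsilon)}.$$
*The same holds if the spectral error in Definition 2 is measured in $\|\cdot\|_2$ or $\|\cdot\|_{\rm F}$.*

*Proof.* The upper bound follows from (6) and Theorem 7. For the lower bound, apply Theorem 11 with $\omega_0=\min\{1,|\omega|\}$ and the least $m$ such that $C\omega_0^{-2}n_m^{-1/2}\le\varepsilon$. Then $n_m\le C_\omega\varepsilon^{-2}$, and part (a) gives the claim. The upper bound uses the smallest of the three norms and the lower bound uses the largest. ∎

**Remark 13.** The same law holds for relative errors when the noise level is unknown, as it is in [2]. Suppose that
$$(1-\varepsilon)\sigma S\preceq\sigma'S'\preceq(1+\varepsilon)\sigma S$$
for some levels $\sigma,\sigma'>0$ and $\varepsilon\le\frac12$. Inverting and using $\mathbf 1^TQ\mathbf 1=\mathbf 1^TQ'\mathbf 1=n\omega^2$ gives $|\sigma'/\sigma-1|\le\varepsilon$. Hence $\|Q-Q'\|_2\le4q\varepsilon$, and Theorem 7 applies. Conversely, since $S\succeq I/q$, the pairs of Theorem 11 satisfy this relation with $\sigma=\sigma'$ and $\varepsilon=C_\omega n^{-1/2}$.

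### C. Reconstruction from Finitely Many Samples

We adopt the usual Gaussian idealization of the Fourier coefficients of long independent records. To take a *sample*, the experimenter chooses a set $U$ of ungrounded nodes and a frequency $\omega\ne0$. The choice may be random and may depend on earlier samples. The result is a fresh centered circular complex Gaussian vector $\xi$ with covariance $S_U(\omega)$.

**Problem 14.** Given $0<\delta\le1$, how many samples are needed to estimate all edge weights to within $\delta$, with probability at least $2/3$, for every $L\in\mathcal N_n$?

We use the following consequence of Bernstein's inequality [14, Sect. 2.8]. Let $\xi$ be a centered Gaussian vector, or a mixture of such vectors, with all variances at most $h^2$. Average $T$ independent copies of $\xi\xi^*$. For $0<\varepsilon\le1$, any given entry of the average differs from its mean by more than $\varepsilon$ with probability at most
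$$4\exp(-c_\omega T\varepsilon^2). \tag{18}$$
By (3), every sample at frequency $\omega$ satisfies the variance bound.

**Theorem 15.** *Consider Problem 14 with ungrounded samples only.*

*(a) Let $n\ge44$, $0<\omega_0\le1$ and $\delta\le c_0\omega_0/6$. Every procedure that uses only frequencies $|\omega|\ge\omega_0$ needs at least*
$$c\,\min\{n,\ \exp\exp(c\,\omega_0/\delta)\}$$
*samples. This holds even if only one prescribed edge weight is to be estimated.*

*(b) At any fixed $\omega\ne0$, it suffices to take*
$$C_\omega\min\{n^4\delta^{-12},\ \exp\exp(C/\delta)\}\log n$$
*samples.*

*Proof.* (a) Let $n^*=\min\{n,\exp\exp(c_0\omega_0/(3\delta))\}$, so that $n^*\ge44=n_1$. Take the largest $m$ with $n_m\le n^*$. Then $n_m\ge n^*/11$. Add isolated nodes to the pair of Theorem 11 to reach $n$ nodes, and label the nodes so that the distinguished edge is the prescribed one.

The two weights of this edge differ by at least $3\delta$. A successful procedure thus makes the laws of its observations under $L$ and $L'$ differ by at least $1/3$ in total variation. By Pinsker's inequality, their Kullback–Leibler divergence is at least $2/9$.

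For one sample, the sum of the divergences in the two directions is
$$\operatorname{tr}\big[(Q'-Q)(S-S')\big]=\operatorname{tr}[MSMS']\le\|S\|_2\|S'\|_2\|M\|_{\rm F}^2\le C/n_m,$$
uniformly over $|\omega|\ge\omega_0$. By the chain rule, $T$ adaptive samples have divergence at most $CT/n_m$. Hence $T\ge cn_m$.

(b) By (18) and a union bound, $C_\omega\varepsilon^{-2}\log n$ samples give an empirical covariance within $\varepsilon$ of $S$ in every entry, with probability at least $2/3$. Output a member of $\mathcal N_n$ whose spectrum is closest to it in $\|\cdot\|_{\max}$. That spectrum is within $2\varepsilon$ of $S$, so (6) applies. By Corollary 8(a), it suffices to take $\varepsilon=c_\omega\delta^6/n^2$. By Theorem 7, it also suffices to take $\varepsilon=c_\omega\exp(-\exp(C/\delta))$. ∎

**Theorem 16.** *Fix $\omega\ne0$ and $0<\delta\le1$. For every $L\in\mathcal N_n$, each of the following succeeds with probability at least $2/3$.*

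*(a) The weights of all edges entering a prescribed node $j$ can be estimated to within $\delta$ from $C_\omega\delta^{-4}\log n$ samples, in which no node other than $j$ is ever grounded.*

*(b) All edge weights can be estimated to within $\delta$ from $C_\omega\delta^{-8}\log n$ samples with independent random grounded sets.*

*Proof.* (a) Take half of the samples without grounding and half with $j$ grounded. By (18), both spectra are estimated entrywise to within $\varepsilon=\delta^2/(4q^2)$, with probability at least $2/3$. Output a member of $\mathcal N_n$ that fits both estimates to within $\varepsilon$, and apply Corollary 4 with $2\varepsilon$.

(b) In each sample, leave each node ungrounded independently with probability $r$, to be chosen below. For every set $J$ of one or two nodes, let $\widehat S_J$ be the average of $\xi_J\xi_J^*$ over the samples with $J\subseteq U$.

We first bound the bias. For $J\subseteq U$, the rows indexed by $J$ of $(\mathbf j\omega I+L_U)H_U=I$ give
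$$[H_U]_{J,U}=[\,H_J\ \ 0\,]+H_J\,A_{J,U\setminus J}\,[H_U]_{U\setminus J,U}.$$
Let $\theta$ be the sum of the entries of $A_{J,U\setminus J}$. By (3), the last term has absolute row sums at most $h^2\theta$. Hence
$$\|[S_U]_{J,J}-S_J\|_{\max}\le2h^3\theta.$$
In-degrees are at most one, so $\mathbb E[\theta\mid J\subseteq U]\le2r$. The bias is therefore at most $4h^3r$.

Take $T=\lceil C_\omega r^{-4}\log n\rceil$ samples. By the Chernoff bound and a union bound, with probability at least $5/6$ every $J$ is ungrounded in at least $r^2T/2$ of them. For fixed $J$, and given which samples these are, the vectors $\xi_J$ are independent and identically distributed Gaussian mixtures. By (18) and another union bound, with total probability at least $2/3$,
$$\|\widehat S_J-S_J\|_{\max}\le(1+4h^3)r\qquad\text{for all }J.$$
These matrices have size at most two and $\|Q_J\|_\infty\le q$. So for $r\le c_\omega$ they are invertible, and $\|\widehat S_J^{-1}-Q_J\|_{\max}\le C_\omega r$. Following (5), set
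$$\widehat a_{ji}=\Big(\max\big\{0,\ [\widehat S_{\{i,j\}}^{-1}]_{ii}-\widehat S_{\{i\}}^{-1}\big\}\Big)^{1/2}.$$
Then $|\widehat a_{ji}-a_{ji}|\le C_\omega\sqrt r$ for all $i\ne j$. Choosing $r=c_\omega\delta^2$ completes the proof. ∎

For fixed $\omega$, large $n$ and $\delta=c_\omega/\log\log n$, Theorems 15 and 16 give $\Omega(n)$ samples without grounding and $O(\log n\,(\log\log n)^8)$ with it. The design in Theorem 16(b) grounds most of the nodes at once. For one prescribed edge, Theorem 16(a) gives an exponential separation using only the single-node experiment of [2].

## IV. Conclusions

We have determined how stably the ungrounded spectrum at one frequency encodes a directed consensus network with nonnegative weights and bounded weighted degrees. Uniformly in the number of nodes, the worst-case weight error is of order $1/\log\log(1/\varepsilon)$, and grounding reduces it to $O(\sqrt\varepsilon)$. Grounding is thus unnecessary for identifiability, yet in the Gaussian model it can reduce the number of samples exponentially. By Corollary 8, the instability requires networks that are large and unbalanced, and it disappears when the measured band reaches sufficiently low frequencies. Our hard networks have nodes with many neighbors. Whether the double logarithm persists when the number of neighbors is bounded remains open.
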